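\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{\mathcal{S}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\LES}{\textsc{LearnedEStop}}

\title{Nothing New Under the Expert:\\ Sharp Guarantees for Emergency Stops Learned from Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An emergency stop (e-stop) can be learned by discarding a fraction $\xi$ of an expert's demonstrations and confining the agent to a region built from the rest. Ainsworth, Barnes and Srinivasa showed that $O(|\cS|^2\log(|\cS|/\delta)/\epsilon^2)$ demonstrations keep the sub-optimality of their tabular rule below $(\xi+\epsilon)H$. We replace the number of states by an observable \emph{novelty curve}, which records how quickly the kept demonstrations stop revealing anything new. Our bound holds in any state space, for any monotone construction of the region, and for all choices of discarded demonstrations at once. It implies that $O((\xi+\epsilon)(d+\log(1/\delta))/\epsilon^2)$ demonstrations suffice, where $d$ is at most the number of retained states, or twice the dimension when the region is a box. This rate is optimal for the tabular rule. The full bound can be polynomially smaller than bounds based on set size, VC dimension or compression size, and the logarithmic weight in it is necessary.
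\end{abstract}

\section{Introduction}
This paper asks how much reward is lost when a reinforcement learner is confined to a region estimated from demonstrations. \citet{ABS} proposed to end an episode as soon as the agent leaves a support set $\hS$. Their procedure \LES{} removes as many states as it can while the empirical hitting probabilities of the removed states sum to at most $\xi$. Their main result, Theorem~5.1, says that with $n$ demonstrations
\begin{equation}\label{eq:old}
J(\pi_e)-J(\hat\pi^*)\le(\xi+\epsilon)H\quad\text{with probability at least }1-|\cS|e^{-2\epsilon^2n/|\cS|^2}.
\end{equation}

E-stops are meant for large state spaces, where \eqref{eq:old} is vacuous. Its authors point out that their analysis does not remove $|\cS|$ and applies only to discrete problems, although their continuous experiments succeed with simple boxes. A routine union bound over subsets of $\cS$ reduces $|\cS|^2$ to $|\cS|$, but resolves neither issue. The obstacle is that the same data decide which demonstrations to discard and which region the others span.

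Our key idea is to rebuild the region one demonstration at a time, in random order. Early demonstrations enlarge it a great deal, but there are few of them to choose from. Late demonstrations offer many choices, but change it little. Treating each time scale separately gives a bound in terms of the probability $q(t)$ that the $t$-th demonstration is kept and enlarges the region. Up to a logarithmic weight, the price of selection is $\sum_t q(t)/\sqrt{nt}$.

The results are organized as follows.
\begin{itemize}
\item In Section~\ref{sec:main} we prove the novelty-curve bound for arbitrary state spaces and arbitrary data-dependent discarding.
\item In Section~\ref{sec:learn} we deduce a version of \eqref{eq:old} that is free of $|\cS|$, and rates for regions of unbounded dimension. We also show how to select a near-optimal support set in polynomial time.
\item In Section~\ref{sec:lower} we prove a matching lower bound for \LES{}, and show that the weight in the main bound has the right growth.
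\item In Section~\ref{sec:types} we bound the novelty curve for tabular sets, tubes, boxes and convex hulls.
\end{itemize}

\section{Related Work}
The probability that a fresh sample falls outside what has been seen goes back to \citet{Good}, and \citet{RYJR} use it to analyze tabular imitation learning. \citet{Efron} and \citet{GW} relate it to the number of extreme points of a sample, and \citet{CDH} estimate it for general hulls. For single-state observations our curve is the slope of the rarefaction curve of \citet{Hurlbert}. \citet{Hanneke} proves bounds of order $(d+\log(1/\delta))/n$ for consistent monotone compression rules of size $d$, which corresponds to discarding nothing.

Discarding has been studied in scenario optimization. \citet{CG} allow general removal rules in convex programs, at the price of a combinatorial prefactor that puts a logarithm in the rate. \citet{RPM} remove the prefactor for a particular cascade of removals, and \citet{Calafiore} gives exact laws when the discarded samples belong to a boundary that determines the decision. In classification, \citet{MQZ} attain the optimal first-order rate for every VC class with a specially built improper learner. Empirical risk minimization can lose a logarithm there \citep{HLZ}, so their result does not cover a set selected by some other rule.

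The closest bounds are those of \citet{HK21}. For \emph{stable} compression schemes they obtain the form of our Corollary~\ref{cor:dim}, with the compression size as the dimension. Without stability a logarithm is necessary in general \citep{HK19}. Trimming by frequency does not supply stability, since deleting a demonstration that adds no state can reorder the counts. The closest problem is that of \citet{GKMV}, who seek a small vertex set containing a random path. They obtain marginal coverage by held-out calibration, and a bicriteria size guarantee by minimum cuts.

Our proof combines PAC-Bayesian change of measure with chaining, an idea due to \citet{AB}. An auxiliary random permutation is also used in \citep{HK21}, and guessing the update times of an online rule follows \citet{BPS}. Our contribution is the chain formed by the random scan, and the resulting bound in terms of its curve. That bound needs neither (a) a stable removal rule, (b) a class of finite dimension, nor (c) held-out demonstrations.

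\section{Problem setup}
Let $M$ be an episodic MDP with measurable state space $\cS$, horizon $H$ and rewards in $[0,1]$, and let $J(\pi)$ be the expected total reward of $\pi$. We observe independent state trajectories $\tau^{(1)},\dots,\tau^{(n)}$ of an expert $\pi_e$, each of the form $(s_0,\dots,s_H)$. We write $\tau\subseteq U$ if every state of $\tau$ lies in $U$, and define the \emph{exit probability}
\[
L(U)=\Prob_{\tau\sim\pi_e}(\tau\not\subseteq U).
\]
Logarithms are natural, and $C,c$ denote positive absolute constants whose values may change.

The e-stop MDP $\widehat M$ for a set $\hS$ agrees with $M$ until the agent reaches a state outside $\hS$. That transition and all later ones earn nothing. Let $\hat\pi^*$ be optimal for $\widehat M$ in a policy class containing $\pi_e$. Stopping never increases reward, and it costs the expert at most $H$ in an episode that exits. Hence, as in the proof of Theorem~4.2 of \citep{ABS},
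\begin{equation}\label{eq:gap}
J(\pi_e)-J(\hat\pi^*)\le J(\pi_e)-J_{\widehat M}(\hat\pi^*)\le J(\pi_e)-J_{\widehat M}(\pi_e)\le H\,L(\hS).
\end{equation}

\begin{definition}
A \emph{builder} $B$ maps each finite set $F$ of trajectories to a measurable set $B(F)\subseteq\cS$, so that $F\subseteq F'$ implies $B(F)\subseteq B(F')$. We assume that the event $\tau\subseteq B(\{\tau_1,\dots,\tau_r\})$ is jointly measurable for every $r$.
\end{definition}

The builder is fixed before the data are seen. For a set $K\subseteq[n]$ of \emph{kept} demonstrations, put
\[
B_K=B(\{\tau^{(i)}:i\in K\}),\qquad \alpha(K)=1-|K|/n.
\]
The \emph{tabular builder}, for countable $\cS$, returns the states visited in $F$.

\section{Certifying an e-stop by its novelty curve}\label{sec:main}

\begin{algorithm}[t]
\caption{Scanning the kept demonstrations}\label{alg:scan}
\begin{algorithmic}[1]
\Procedure{NoveltyScan}{$B,K,\tau^{(1)},\dots,\tau^{(n)}$}
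\State Draw a uniformly random permutation $\sigma$ of $[n]$, and set $G_0\gets\emptyset$.
\For{$t=1,\dots,n$}
\If{$\sigma(t)\in K$ and $\tau^{(\sigma(t))}\not\subseteq B(G_{t-1})$}
\State Call step $t$ \emph{novel}, and set $G_t\gets G_{t-1}\cup\{\tau^{(\sigma(t))}\}$.
\Else
\State Set $G_t\gets G_{t-1}$.
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{definition}
The \emph{novelty curve} and \emph{novelty dimension} of $K$ are
\[
q_K(t)=\Prob_\sigma(\text{step $t$ of Algorithm~\ref{alg:scan} is novel}),\qquad d(K)=\max_{1\le t\le n}t\,q_K(t).
\]
For an integer $m\ge1$, let
\[
\Gamma_m(K)=\sum_{t=1}^n\frac{q_K(t)\,\psi(t/m)}{\sqrt{nt}},\qquad \psi(z)=\min\Big\{\log(1+z),\sqrt{\log(1+z)}\Big\}.
\]
\end{definition}
These quantities depend only on the observed trajectories, and can be estimated by repeated shuffling.

\begin{theorem}\label{thm:main}
Fix a builder, an integer $1\le m\le n/4$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $K\subseteq[n]$ and all support sets $\hS\supseteq B_K$,
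\begin{equation}\label{eq:main}
\frac{J(\pi_e)-J(\hat\pi^*)}{H}\le L(B_K)\le\alpha(K)+14\,\alpha(K)\sqrt{\frac mn}+\frac{4\log(1/\delta)}{\sqrt{mn}}+41\,\Gamma_m(K).
\end{equation}
\end{theorem}

In other words, a designer may inspect the demonstrations and discard any of them for any reason. The loss is the discarded fraction plus a term governed by how varied the \emph{remaining} demonstrations are. Neither the ambient space nor the variety among the discarded trajectories enters. All proofs are in the appendix.

\section{Learning from observation}\label{sec:learn}

\subsection{Bounded novelty}
Summarizing the curve by $d(K)$ and tuning $m$ gives a first-order bound with no logarithmic loss.

\begin{corollary}\label{cor:dim}
Fix a builder, $\xi\in[0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $K$ with $\alpha(K)\le\xi$ and all $\hS\supseteq B_K$,
\begin{equation}\label{eq:dim}
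J(\pi_e)-J(\hat\pi^*)\le H\left(\xi+C\sqrt{\frac{\xi D}{n}}+C\frac Dn\right),\qquad D=d(K)+\log\frac2\delta.
\end{equation}
\end{corollary}

This applies to \LES{} without modification. That procedure computes $\hat h(s)=\frac1n\sum_i\ind\{s\in\tau^{(i)}\}$ and returns a smallest $\hS$ with $\sum_{s\notin\hS}\hat h(s)\le\xi$. Take the tabular builder and $K=\{i:\tau^{(i)}\subseteq\hS\}$. Every discarded demonstration contributes at least $1/n$ to the sum, so $\alpha(K)\le\xi$. Also $B_K\subseteq\hS$, and $d(K)\le|\hS|$ by Proposition~\ref{prop:types}. Thus the requirement for sub-optimality $(\xi+\epsilon)H$ changes from
\[
n\ge\frac{|\cS|^2\log(|\cS|/\delta)}{2\epsilon^2}
\qquad\text{to}\qquad
n\ge C\,\frac{(\xi+\epsilon)\,(d(K)+\log(2/\delta))}{\epsilon^2}.
\]
The new condition may be checked after seeing the data, and $\cS$ may be infinite.

\begin{remark}
Theorem~F.1 of \citep{ABS} treats the constraint $\hat\rho(\cS\setminus\hS)\le\xi$, where $\hat\rho$ is the empirical distribution of all recorded states, and it also depends on $|\cS|$. This constraint forces $\alpha(K)\le(H+1)\xi$, so Corollary~\ref{cor:dim} removes $|\cS|$ there too.
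\end{remark}

\subsection{Unbounded novelty}
When $t\,q_K(t)$ keeps growing, a single dimension is a poor summary of the curve.

\begin{corollary}\label{cor:power}
Fix a builder, $n\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$, whenever $q_K(t)\le a\,t^{\beta-1}$ for all $t$, with $a>0$ and $\beta\in[0,1)$, every $\hS\supseteq B_K$ satisfies
\[
\frac{J(\pi_e)-J(\hat\pi^*)}{H}\le\alpha(K)+C\sqrt{\frac{\log(2/\delta)}n}+C_\beta\,a\cdot
\begin{cases}
n^{-1/2},&\beta<1/2,\\
n^{-1/2}\log^{3/2}n,&\beta=1/2,\\
n^{\beta-1}\sqrt{\log n},&\beta>1/2.
\end{cases}
\]
Here $C_\beta$ depends only on $\beta$.
\end{corollary}

With a constant discarded fraction, a dimension of order $n^\beta$ in \eqref{eq:dim} would give only $n^{(\beta-1)/2}$. Up to logarithms, the full curve squares this rate until it reaches $n^{-1/2}$.

For a tabular example, suppose each demonstration stays in one state. Suppose $n/4$ states occur once, $n^{1/3}$ states occur $n^{1/3}$ times each, and one state accounts for the rest. With $\xi=1/4$, \LES{} removes the states seen at most once. A given state makes step $t$ novel with probability at most $1/t$, so
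\[
q_K(t)\le 1/t+\min\{n^{-1/3},n^{1/3}/t\}\le2t^{-1/2}.
\]
At fixed confidence we certify $\epsilon=O(n^{-1/2}\log^{3/2}n)$. The size of $\hS$, the VC dimension of the sets of that size, and the number of demonstrations needed to span $\hS$ all have order $n^{1/3}$. Bounds based on them give $n^{-1/3}$ even without logarithms, and \eqref{eq:old} is vacuous.

\subsection{Choosing the support set}
Suppose the learning algorithm has regret at most $T\phi(k)$ over $T$ steps in any e-stop MDP with $k$ retained states. Assume $\phi$ is nonnegative, nondecreasing and concave, as a multiple of $\sqrt{k+1}$ is. By \eqref{eq:gap}, regret against the expert is at most $T[L(\hS)+\phi(|\hS|)]$. Since Theorem~\ref{thm:main} is uniform in $K$, this trade-off can be optimized on the demonstrations themselves. Let $\hat L(U)$ be the fraction of them that leave $U$.

\begin{corollary}\label{cor:oracle}
Let $\cS$ be countable, $n\ge4$, $\gamma\in(0,1]$ and $\delta\in(0,1)$. A finite set $\hS$ minimizing
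\[
(1+\gamma)\hat L(U)+\phi(|U|)+4000\,|U|/(\gamma n)
\]
can be found with at most $n(H+1)+1$ minimum cuts. With probability at least $1-\delta$,
\[
L(\hS)+\phi(|\hS|)\le\inf_{U\text{ finite}}\left\{(1+\gamma)^2L(U)+\phi(|U|)+C\,\frac{|U|+\log(2/\delta)}{\gamma n}\right\}.
\]
\end{corollary}

\section{How sharp are the bounds?}\label{sec:lower}
We first show that \eqref{eq:dim} gives the right worst-case rate for \LES{}. The construction adapts standard lower bounds for classification. It produces an actual loss of reward, however ties are broken.

\begin{theorem}\label{thm:lower}
There is an absolute $c>0$ with the following property. Let $k\ge3$, $H\ge1$, $\xi\in[0,1/5]$, $\delta\in(0,c]$, $D=k+\log(1/\delta)$ and $n\ge D/c$. There is an MDP with at most $k$ states, two actions and a deterministic optimal expert on which, with probability greater than $\delta$, every optimal policy of the e-stop MDP built by \LES{} satisfies
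\[
J(\pi_e)-J(\hat\pi^*)\ge H\left(\xi+c\sqrt{\frac{\xi D}n}+c\frac Dn\right).
\]
\end{theorem}

Thus for $\xi\le1/5$ and small $\epsilon,\delta$, the worst-case sample complexity in the setting of \eqref{eq:old} is
\[
\Theta\big((\xi+\epsilon)(|\cS|+\log(1/\delta))/\epsilon^2\big).
\]
Since \eqref{eq:dim} has no logarithmic loss, one might expect that $\psi$ could be replaced by a bounded function. It cannot.

\begin{theorem}\label{thm:weight}
Let $\tilde\psi:\mathbb N\to[0,\infty)$ satisfy $\tilde\psi(t)=o(\sqrt{\log t})$. If $\psi$ is replaced by $\tilde\psi$, then the bound on $L(B_K)$ in Theorem~\ref{thm:main} is false for every choice of the three numerical constants. It fails already for $m=1$, $\delta=1/2$ and the tabular builder on finite MDPs.
\end{theorem}

\section{Types of support sets and their novelty}\label{sec:types}
The curve is bounded a priori for several natural constructions. In each case $B(\emptyset)=\emptyset$.

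\begin{proposition}\label{prop:types}
For every data set and every $K$, the following hold.
\begin{enumerate}
\item[(a)] \textup{Tabular sets.} For the tabular builder, $d(K)\le|B_K|$.
\item[(b)] \textup{Tubes.} In a metric space, let $B(F)$ consist of the points within distance $r$ of a state visited in $F$. Then $d(K)$ is at most the largest number of states of kept demonstrations with pairwise distances greater than $r$.
\item[(c)] \textup{Boxes.} If $B(F)$ is the smallest axis-aligned box in $\mathbb R^p$ containing the states visited in $F$, then $d(K)\le2p$.
\item[(d)] \textup{Convex hulls.} If $B(F)$ is the convex hull of those states, then $t\,q_K(t)$ is at most the expected number of vertices of $B_{K\cap I}$, where $I$ is a uniformly random $t$-subset of $[n]$.
\end{enumerate}
\end{proposition}

Part (c) covers the type of e-stop used in the continuous experiments of \citep{ABS}. For bounded nonnegative rewards and a fixed expert, $O((\xi+\epsilon)(p+\log(1/\delta))/\epsilon^2)$ demonstrations suffice, for any horizon and any way of discarding a fraction $\xi$ as outliers. Time-dependent support sets are covered by taking $(s,t)$ as the state.

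\section{Conclusions}
We bounded the sub-optimality of a learned e-stop by the discarded fraction and the novelty curve of the kept demonstrations. This determines the sample complexity of \LES{} up to constants, removes the size of the state space from its guarantee, and extends the guarantee to continuous problems. The constants have not been optimized, and our lower bounds concern worst cases, so the bound may be conservative on a particular task. Minimum enclosing ellipsoids and one-class SVMs are not monotone, and lie outside the present analysis.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
The first inequality in \eqref{eq:main} follows from \eqref{eq:gap} and $L(\hS)\le L(B_K)$. We prove the second.

\paragraph{Preliminaries.}
Let $Z\sim\mathrm{Bin}(N,p)$ and $0<\eta\le1/2$. We have $\E e^{\lambda Z}\le\exp(Np(e^\lambda-1))$ for real $\lambda$, together with $e^{-\eta-\eta^2}\le1-\eta$ and $e^{\eta-\eta^2}\le1+\eta$. Hence
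\begin{equation}\label{eq:mgf}
\E\, e^{\eta[Np-(1+\eta)Z]}\le1,\qquad \E\, e^{\eta[(1-\eta)Z-Np]}\le1.
\end{equation}
Given $\sigma(1),\dots,\sigma(t)$, the remaining positions are exchangeable. So for $0\le t<n$,
\begin{equation}\label{eq:last}
q_K(t+1)=\Prob_\sigma\big(\sigma(n)\in K,\ \tau^{(\sigma(n))}\not\subseteq B(G_t)\big).
\end{equation}
The sets $B(G_t)$ increase with $t$, so $q_K$ is nonincreasing.

\paragraph{Step 1: scales.}
Put $m_i=4^im$ and $\eta_i=\sqrt{(i+1)m_i/n}$ for $i\ge0$. Then $\eta_0\le1/2$ and $2\le\eta_{i+1}/\eta_i\le3$. Let $\ell$ be the last index with $\eta_\ell\le1/2$, so that $\eta_\ell>1/6$ and $m_\ell\le n/4$. With $N=n-m_\ell\ge n/2$,
\begin{equation}\label{eq:scale}
\frac1{N\eta_i}\le\frac{2}{\sqrt{(i+1)nm_i}}\le\frac{2^{1-i}}{\sqrt{mn}},\qquad
\Lambda:=\sum_{i=0}^\ell\frac1{N\eta_i}\le\frac4{\sqrt{mn}}.
\end{equation}
Let $\tilde L(U)$ be the fraction of the last $N$ demonstrations, in the order $\sigma$, that leave $U$. For nested sets $A_0\subseteq\dots\subseteq A_\ell$, define
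\begin{align*}
Y_0&=L(A_0)-(1+\eta_0)\tilde L(A_0),\\
Y_i&=(1-\eta_i)\big[\tilde L(A_{i-1})-\tilde L(A_i)\big]-\big[L(A_{i-1})-L(A_i)\big],\qquad1\le i\le\ell.
\end{align*}

\paragraph{Step 2: a scan that does not know $K$.}
Toss independent coins, the $t$-th showing heads with probability $m/(m+t)$. The \emph{blind scan} starts from $G'_0=\emptyset$. At step $t$ it adds $\tau^{(\sigma(t))}$ if this trajectory leaves $B(G'_{t-1})$ and coin $t$ shows heads. Let $Y'_i$ be $Y_i$ evaluated at the sets $B(G'_{m_0}),\dots,B(G'_{m_\ell})$, and define the following functions of the data:
\[
W_i=\E_{\sigma,\mathrm{coins}}\exp(N\eta_iY'_i),\qquad W=\frac1\Lambda\sum_{i=0}^\ell\frac{W_i}{N\eta_i}.
\]
Condition on $\sigma$, the coins and the first $m_\ell$ demonstrations in the order $\sigma$. The sets are then fixed and nested, and the last $N$ demonstrations are independent expert roll-outs. Thus $N\tilde L(A_0)$ and $N[\tilde L(A_{i-1})-\tilde L(A_i)]$ are binomial, with success probabilities $L(A_0)$ and $L(A_{i-1})-L(A_i)$. By \eqref{eq:mgf}, $\E W_i\le1$, so $\E W\le1$.

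By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$. This event does not involve $K$. From now on fix data in this event and any $K$, and abbreviate $\alpha=\alpha(K)$, $q=q_K$ and $\Gamma=\Gamma_m(K)$.

\paragraph{Step 3: change of measure.}
Take $A_i=B(G_{m_i})$ from Algorithm~\ref{alg:scan}, with the corresponding $Y_i$. Fix $\sigma$. Suppose that, up to time $m_i$, the coins show heads at all novel steps and tails at all steps with $\sigma(t)\notin K$. By induction the two scans agree up to time $m_i$: at every other step the trajectory is inside the current region, and neither scan adds it. This pattern of coins has probability $e^{-\kappa_i}$, where
\[
\kappa_i=\sum_{t\le m_i}\Big[\ind\{t\text{ is novel}\}\log(1+t/m)+\ind\{\sigma(t)\notin K\}\log(1+m/t)\Big].
\]
Since $Y_i$ uses no set beyond $A_i$, Jensen's inequality gives
\[
W_i\ge\E_\sigma e^{N\eta_iY_i-\kappa_i}\ge\exp\big(N\eta_i\E_\sigma Y_i-\E_\sigma\kappa_i\big).
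\]
By concavity of the logarithm, $\sum_i(\log W_i)/(N\eta_i)\le\Lambda\log W$. Therefore
\begin{equation}\label{eq:sumY}
\sum_{i=0}^\ell\E_\sigma Y_i\le\frac{4\log(1/\delta)}{\sqrt{mn}}+\sum_{i=0}^\ell\frac{\E_\sigma\kappa_i}{N\eta_i}.
\end{equation}

\paragraph{Step 4: the cost of the coins.}
We have
\[
\E_\sigma\kappa_i=\sum_{t\le m_i}q(t)\log(1+t/m)+\alpha\sum_{t\le m_i}\log(1+m/t).
\]
For the first sum, given $t\le m_\ell$, let $j$ be the first index with $m_j\ge t$. Since the $\eta_i$ at least double, \eqref{eq:scale} gives $\sum_{i=j}^{\ell}1/(N\eta_i)\le4/\sqrt{(j+1)nt}$. Also $\log(1+t/m)\le\log(1+4^j)\le2(j+1)$, so
\[
\frac{\log(1+t/m)}{\sqrt{j+1}}\le\sqrt2\,\psi(t/m).
\]
The first sum therefore contributes at most $4\sqrt2\,\Gamma\le6\Gamma$ to \eqref{eq:sumY}. For the second,
\[
\sum_{t\le m_i}\log(1+m/t)\le m\int_0^{4^i}\log(1+1/z)\,dz\le m\big[1+\log(1+4^i)\big]\le m\big[1+(2i+1)\log2\big].
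\]
Since $\sum_{i\ge0}2^{1-i}[1+(2i+1)\log2]=4+12\log2<13$, we conclude that
\begin{equation}\label{eq:cost}
\sum_{i=0}^\ell\E_\sigma Y_i\le\frac{4\log(1/\delta)}{\sqrt{mn}}+6\Gamma+13\alpha\sqrt{\frac mn}.
\end{equation}

\paragraph{Step 5: telescoping.}
Summing the definitions of the $Y_i$ gives $L(A_\ell)=\sum_iY_i+R$, where $R$ is the average over the last $N$ demonstrations of
\[
\omega(\tau)=\ind\{\tau\not\subseteq A_\ell\}+\eta_0\ind\{\tau\not\subseteq A_0\}+\sum_{i=1}^\ell\eta_i\ind\{\tau\subseteq A_i,\ \tau\not\subseteq A_{i-1}\}.
\]
By exchangeability, $\E_\sigma R=\E_\sigma\omega(\tau^{(\sigma(n))})$. The first event and the events in the sum are disjoint, so $\omega\le1+\eta_0$. The case $\sigma(n)\notin K$ has probability $\alpha$, and contributes at most $\alpha(1+\eta_0)$. By \eqref{eq:last} and the monotonicity of $q$, the case $\sigma(n)\in K$ contributes at most
\[
q(m_\ell)+\eta_0q(m_0)+\sum_{i=1}^\ell\eta_iq(m_{i-1})\le7\sum_{i=0}^\ell\eta_iq(m_i),
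\]
where we used $1<6\eta_\ell$ and $\eta_i\le3\eta_{i-1}$.

The intervals $(m_i/2,m_i]$ are disjoint, and the $i$-th contains at least $m_i/2$ integers. For each such integer $t$ we have $q(t)\ge q(m_i)$ and $1+t/m\ge1+4^i/2\ge(3/2)^{i+1}$, whence $\psi(t/m)\ge0.4\sqrt{i+1}$. This interval thus contributes at least $\eta_iq(m_i)/5$ to $\Gamma$. It follows that
\begin{equation}\label{eq:R}
\E_\sigma R\le\alpha+\alpha\sqrt{m/n}+35\Gamma.
\end{equation}
Finally, the scan adds only kept demonstrations, so $A_\ell\subseteq B_K$ and $L(B_K)\le\E_\sigma L(A_\ell)$. Adding \eqref{eq:cost} and \eqref{eq:R} proves \eqref{eq:main}. \qed

\section{Proof of Corollary~\ref{cor:dim}}
We may assume $n\ge4$, since otherwise the claim is trivial for large $C$. The function $t^{-3/2}\log(1+t/m)$ is decreasing, and $\int_0^\infty z^{-3/2}\log(1+z)\,dz=2\pi$. Using $q_K(t)\le d(K)/t$ and $\psi(z)\le\log(1+z)$, we get
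\begin{equation}\label{eq:gamma}
\Gamma_m(K)\le\frac{2\pi\,d(K)}{\sqrt{mn}}.
\end{equation}
For each integer $j\ge\log(2/\delta)$, apply Theorem~\ref{thm:main} with failure probability $e^{-j}$ and $m=\min\{\lfloor n/4\rfloor,\lceil j/\xi\rceil\}$, where $j/0=\infty$. The failure probabilities sum to less than $\delta$.

Given $K$, use $j=\lceil D\rceil\le3D$. Then
\[
L(B_K)\le\xi+14\,\xi\sqrt{m/n}+(4+82\pi)\,j/\sqrt{mn}.
\]
Since $\xi m\le2j$, we have $\xi\sqrt{m/n}\le\sqrt{2\xi j/n}$. Since $m\ge\min\{n/8,j/\xi\}$, we have $j/\sqrt{mn}\le\sqrt{\xi j/n}+3j/n$. \qed

\section{Proof of Corollary~\ref{cor:power}}
Let $m=\lceil\log(2/\delta)\rceil\le3\log(2/\delta)$. If $m>n/4$ the claim is trivial for large $C$. Otherwise apply Theorem~\ref{thm:main}. The two middle terms of \eqref{eq:main} sum to at most $18\sqrt{m/n}$, and
\[
\Gamma_m(K)\le\Gamma_1(K)\le\frac a{\sqrt n}\sum_{t=1}^nt^{\beta-3/2}\sqrt{\log(1+t)}.
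\]
In the three cases the sum is $O_\beta(1)$, $O(\log^{3/2}n)$ and $O_\beta(n^{\beta-1/2}\sqrt{\log n})$, respectively. \qed

\section{Proof of Corollary~\ref{cor:oracle}}
Let $x=\log(2/\delta)$ and $m=\lceil\gamma^2n/196\rceil\le n/4$. Then
\[
\frac1{\sqrt{mn}}\le\frac{14}{\gamma n},\qquad\sqrt{\frac mn}=\frac m{\sqrt{mn}}\le\frac\gamma{14}+\frac{14}{\gamma n}.
\]
Apply Theorem~\ref{thm:main} with the tabular builder and $K=\{i:\tau^{(i)}\subseteq U\}$. By \eqref{eq:gamma} and Proposition~\ref{prop:types}(a), with probability at least $1-\delta/2$ every finite $U$ satisfies
\[
L(U)\le(1+\gamma)\hat L(U)+\frac{196+56x+1148\pi|U|}{\gamma n}\le(1+\gamma)\hat L(U)+\frac{4000(|U|+x)}{\gamma n}.
\]
Put $f(k)=\phi(k)+4000k/(\gamma n)$. Fix a deterministic $U^*$ that minimizes $(1+\gamma)^2L(U)+f(|U|)$ to within $1/n$. The second inequality of \eqref{eq:mgf}, with $\eta=\gamma/(1+\gamma)$, and Markov's inequality give
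\[
\hat L(U^*)\le(1+\gamma)L(U^*)+4x/(\gamma n)
\]
with probability at least $1-\delta/2$. On both events, the optimality of $\hS$ yields
\[
L(\hS)+\phi(|\hS|)\le(1+\gamma)\hat L(U^*)+f(|U^*|)+\frac{4000x}{\gamma n}\le(1+\gamma)^2L(U^*)+f(|U^*|)+\frac{4008x}{\gamma n}.
\]
This proves the inequality.

For the computation, only the at most $n(H+1)$ observed states need be considered. Let $\lambda_k=f(k+1)-f(k)>0$. By concavity, $f(u)\le f(k)+\lambda_k(u-k)$ for all integers $u\ge0$, with equality at $u=k$. So if $k$ is the size of an optimal set, every minimizer of $(1+\gamma)\hat L(U)+\lambda_k|U|$ is optimal.

This linearized problem is a minimum cut \citep{Picard,GKMV}. Join a source to each demonstration with capacity $(1+\gamma)/n$, each demonstration to its states with infinite capacity, and each state to a sink with capacity $\lambda_k$. The states on the source side form $U$. Try every $k$ and keep the best result. \qed

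\section{Proof of Theorem~\ref{thm:lower}}
\paragraph{The MDP.}
There is a start state $s_0$, one heavy state and $\nu$ light states. At $s_0$, the action \emph{wait} stays put and pays $1-\theta$. The action \emph{go} pays $1$, and moves to each light state with probability $p$ and otherwise to the heavy state. All states other than $s_0$ are absorbing and pay $1$ per step. The expert goes at once and earns $H$. We will always have $(\nu+1)p\le1$, so the heavy state has probability at least $p$.

\LES{} keeps $s_0$, because $\hat h(s_0)=1$. In $\widehat M$, going earns $1-L(\hS)$ per remaining step in expectation. If $L(\hS)>\theta$, every optimal policy therefore waits throughout, and $J(\pi_e)-J(\hat\pi^*)=\theta H$. The demonstrations do not depend on $\theta$. It thus suffices to prove that, with probability greater than $\delta$,
\begin{equation}\label{eq:target}
nL(\hS)\ge j+c'\big(\sqrt{jD}+D\big),\qquad j:=\xi n,
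\end{equation}
for an absolute $c'>0$. We then take $\theta=\xi+c(\sqrt{jD}+D)/n$ with $c<c'$.

\LES{} removes a set of maximum cardinality. So if some $v$ light states are together visited by at most $j$ demonstrations, then $L(\hS)\ge vp$. Put $r=\lfloor(k-2)/8\rfloor$ and $x=\log(1/\delta)$, and take $c$ small enough that $x\ge20$.

\paragraph{Case 1: $r\ge\max\{400,x\}$ and $j\ge r/2$.}
Take $\nu=2r$ and $np=\lambda:=j/r+\frac14\sqrt{j/r}$. Then $\lambda\ge1/2$ and $r\lambda\le1.36j$, so $(\nu+1)p\le4.08\xi<1$. Pair the light states, and let $\Delta$ be the difference between the numbers of demonstrations visiting the two states of a pair. It is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$, with $\E\Delta^2=2\lambda$ and $\E\Delta^4\le2\lambda+12\lambda^2\le16\lambda^2$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E|\Delta|\ge(\E\Delta^2)^{3/2}/(\E\Delta^4)^{1/2}\ge\sqrt{\lambda/2}.
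\end{equation}
Let $Z$ be the sum over pairs of the smaller count, so $\E Z\le r\lambda-r\sqrt{\lambda/8}$. Resampling one demonstration changes $Z$ by at most $1$, and does so with probability at most $4rp$. The Efron--Stein inequality gives $\operatorname{Var}Z\le2r\lambda$. By Chebyshev's inequality and $r\ge400$, with probability at least $1/2$,
\[
Z\le r\lambda-r\sqrt{\lambda/8}+2\sqrt{r\lambda}\le r\lambda-\tfrac14r\sqrt\lambda\le j.
\]
Then $nL(\hS)\ge r\lambda=j+\frac14\sqrt{jr}$. Since $j\ge r/2$ and $D\le Cr$, this gives \eqref{eq:target}.

\paragraph{Case 2: $r\ge\max\{400,x\}$ and $j<r/2$.}
Take $\nu=8r$ and $p=1/n$, which is allowed because $n\ge k$. The number of unvisited light states has mean $8r(1-1/n)^n\ge2r$, and variance at most $8r$ by the same Efron--Stein argument. It is at least $r$ with probability at least $1-8/r\ge1/2$. Then $nL(\hS)\ge r\ge j+r/2$. Since $j<r$ and $D\le Cr$, this gives \eqref{eq:target}.

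\paragraph{Case 3: $r<\max\{400,x\}$.}
Now $D\le Cx$. Take $\nu=1$ and $p=(j+u)/n$, where $u=\max\{\sqrt{jx}/4,x/16\}$. For small $c$ we have $p\le1/2$. Note that $u^2/(j+u)\le x/16$.

Let $P=\mathrm{Bin}(n,p)$, $P_0=\mathrm{Bin}(n,\lfloor j\rfloor/n)$ and $E=[0,j]$. An integer mean of a binomial distribution is a median \citep{KB}, so $P_0(E)\ge1/2$. Put $y=j-\lfloor j\rfloor$, so that $y^2\le j$. Data processing and the $\chi^2$ bound on the Bernoulli divergence give
\[
\tfrac12\log\frac1{P(E)}-\log2\le\mathrm{KL}(P_0\|P)\le\frac{2(u+y)^2}{j+u}\le\frac x4+4.
\]
As $x\ge20$, it follows that $P(E)>e^{-x}=\delta$. When the count of the light state lies in $E$, we have $nL(\hS)\ge j+u$, which gives \eqref{eq:target}. \qed

\section{Proof of Theorem~\ref{thm:weight}}
Fix $b\ge1$, and put $k=4^b$ and $g=2^{-b}$. The MDP has a start state, an end state and $k$ corridors. Each corridor has an entrance and $b$ pairs of states. An action names the next state, and $H=b+3$. The expert first moves to a uniformly random entrance.
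\begin{itemize}
\item With probability $g$ the episode is \emph{short}. The expert visits one of the corridor's $2b$ paired states, chosen uniformly, and then moves to the end state and stays there.
\item Otherwise it is \emph{long}. The expert waits one step, visits a uniformly chosen member of each pair in turn, and then moves to the end state.
\end{itemize}
This is a time-dependent Markov policy.

Let $U$ contain all unpaired states and, from each pair, the member visited by more short demonstrations, with ties broken in a fixed way. Let $K=\{i:\tau^{(i)}\subseteq U\}$. By symmetry, every possible $U$ has the same exit probability $L_0=1-(1-g)g-g/2$. Moreover $L(B_K)\ge L_0$.

\paragraph{The excess is large.}
Take $n$ large enough that $\lambda=gn/(2kb)\ge1/2$. Condition on which demonstrations are short and on their trajectories. Each long demonstration is then kept independently with probability $g$. Applying \eqref{eq:holder} to the short counts of each pair gives
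\[
\E|K|\ge n(1-L_0)+kb\sqrt{\lambda/8}=n(1-L_0)+\tfrac14\sqrt{2^bbn}.
\]
The conditional variance of $|K|$ is at most $n/4$. Its conditional mean changes by at most $1$ when a demonstration is resampled, so by Efron--Stein it has variance at most $n/2$. Hence $\operatorname{Var}|K|\le n$, and with probability at least $3/4$,
\begin{equation}\label{eq:excess}
\sqrt n\,\big(L(B_K)-\alpha(K)\big)\ge\tfrac14\sqrt{2^bb}-2.
\end{equation}

\paragraph{The curve is small.}
There are finitely many trajectories, and each long one has probability at least $g/(2k)$. For $n$ large enough in terms of $b$, the law of large numbers gives the following with probability at least $11/12$: every long trajectory occurs at least $1+ng/(8k)$ times, and $|K|\le2gn$.

Once the scan has met the kept long trajectory of a corridor, no later demonstration in that corridor is novel. With $t_0=8k/g=8^{b+1}$, conditioning on $\sigma(t)$ therefore gives
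\[
q_K(t)\le2g\,e^{-(t-1)/t_0}.
\]
For every $\zeta>0$ there is $C_\zeta$ with $\tilde\psi(t)\le C_\zeta+\zeta\sqrt{\log t}$ for all $t\ge1$. Consequently, as $b\to\infty$,
\[
\sum_{t=1}^n\frac{q_K(t)\tilde\psi(t)}{\sqrt t}\le2g\sum_{t\ge1}\frac{e^{-(t-1)/t_0}\,\tilde\psi(t)}{\sqrt t}=o\big(g\sqrt{t_0\log t_0}\big)=o\big(\sqrt{2^bb}\big).
\]
At $m=1$ and $\delta=1/2$, the modified theorem would bound the left side of \eqref{eq:excess} by $O(1)+o(\sqrt{2^bb})$. For large $b$ this bound fails with probability at least $2/3>\delta$. \qed

\section{Proof of Proposition~\ref{prop:types}}
Since $q_K$ is nonincreasing by \eqref{eq:last}, we have $t\,q_K(t)\le\sum_{u\le t}q_K(u)$, which is at most the expected number of novel steps. In (a), each novel step adds a state of $B_K$. In (b), each novel trajectory has a state at distance greater than $r$ from all states of earlier novel trajectories. Choosing one such state per novel step gives a set with pairwise distances greater than $r$.

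For (c) and (d) we use backwards analysis, as in \citep{Efron,GW}. Adding a trajectory that lies inside a box or convex hull does not change it. By induction, $B(G_{t-1})$ is therefore the box or hull of all kept demonstrations among the first $t-1$. Condition on $I=\{\sigma(1),\dots,\sigma(t)\}$. Then $\sigma(t)$ is uniform on $I$, so
\[
t\,q_K(t)=\E_I\,\big|\{i\in K\cap I:\tau^{(i)}\not\subseteq B_{(K\cap I)\setminus\{i\}}\}\big|.
\]
For a box, each counted demonstration is the only one in $K\cap I$ to attain one of the $2p$ coordinate extremes. For a convex hull, each is the only one in $K\cap I$ to visit some vertex of $B_{K\cap I}$. \qed

\end{document}
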